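\documentclass[10pt]{amsart}

\usepackage{amsmath,amssymb,amsthm,amsfonts}
\usepackage{natbib}

\DeclareMathOperator{\Prob}{P}
\DeclareMathOperator{\Ex}{E}
\DeclareMathOperator{\Var}{Var}
\newcommand{\x}{\mathbf{x}}
\newcommand{\Sn}{\mathfrak{S}_n}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}

\title[Convergence of approximate permutation tests]{A short proof of convergence for approximate generalized permutation tests}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A short proof is given of the theorem of Roach and Valdar that a Monte Carlo permutation test of a non-exchangeable null model converges to the most powerful generalized permutation test. The proof consists of one algebraic identity and the formula for the variance of a sample mean. It needs no continuity argument, concentration inequality or limit theorem, and it gives an explicit error bound of the optimal order $s^{-1/2}$ for $s$ sampled permutations. The original proof tacitly assumes that all classes of tied permutations have the same size. It is shown that the original weights require some such assumption, and that it can be dropped when each permutation is weighted by its own null density.
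\end{abstract}

\maketitle

\section{Introduction and Preliminaries}

\subsection{Introduction}

A permutation test compares an observation with its rearrangements. Under an exchangeable null model all rearrangements count equally; under any other null model they must be weighted by the null density. In either case there are usually too many to list, and a random sample is used in their place. It is then necessary to know that the sampled test approaches the complete one.

For exchangeable null models the subject goes back to \citet{Fisher} and \citet{Pitman}. Most powerful permutation tests were found by \citet{LehmannStein}, and random sampling of permutations was proposed by \citet{Dwass}; see \citet{HemerikGoeman} for its exactness. \citet{RoachValdar} construct the most powerful generalized permutation test $\varphi$ for a non-exchangeable null density, together with a Monte Carlo version $\hat\varphi$. Their convergence theorem (Theorem 4.4) states that $\hat\varphi\to\varphi$ pointwise under uniform sampling. The proof expresses $\hat\varphi$ as a multinomial Bernstein polynomial, introduces a weighted norm on a simplex, establishes a concentration lemma and a continuity lemma in that norm, and then splits the polynomial into near and far terms.

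A shorter route is suggested by the usual consistency argument for Monte Carlo $p$-values (see, for example, \citealp{Harrison,Ramdas}). One applies the strong law of large numbers, checks that the random denominators are eventually positive, checks that the three-case formula for the test is continuous at the limit, and concludes by bounded convergence. This route retains the continuity step, relies on two limit theorems, and gives no error bound.

None of these steps is needed here. All three cases of the formula satisfy one equation, (\ref{eq:balance}) below, which is linear in the value of the test and has no denominator. Subtracting the equation for the complete test from the equation for the sampled test bounds the error by the errors of two sample means. The subtraction is a familiar way to handle ratio estimators, and underlies the mean squared error bound for self-normalized importance sampling in \citet[Theorem 2.1]{Agapiou}. Roach and Valdar also clear a denominator in their treatment of $p$-values. The contribution of this note is the observation that, once positive parts are taken, the device applies to the whole randomized test function.

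The first section ends with notation. The second section recalls $\varphi$ and, so that nothing is assumed from \citet{RoachValdar}, verifies that it is exact and most powerful. The third section proves the convergence theorem; the entire argument is Lemma \ref{lem:main} and the few lines of Theorem \ref{thm:main}. That section also explains a correction needed when classes of tied permutations differ in size. The last section records the accompanying bounds for $p$-values.

\subsection{Preliminaries}

The group $\Sn$ acts on $\mathbb{R}^n$ by permuting coordinates. Let $\Omega\subseteq\mathbb{R}^n$ be measurable and invariant under this action, and let $g_0$ and $g_1$ be the null and alternative densities on $\Omega$ with respect to Lebesgue measure $\mu$. Put
$$ h(\x)=\frac{1}{n!}\sum_{\pi\in\Sn}g_0(\pi\x), \qquad l(\x)=\frac{g_1(\x)}{g_0(\x)}, $$
with $0/0=0$ and $c/0=\infty$ for $c>0$. Write $y_+=\max\{y,0\}$. A level $0<\alpha\le 1$ is fixed throughout. (At $\alpha=0$ the formulas for both tests give zero, and convergence is trivial.)

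Fix $\x$ with $h(\x)>0$. Let $l_1>\dots>l_D$ be the distinct values of $l(\pi\x)$, let $C_i=\{\pi: l(\pi\x)=l_i\}$, and let $C_r$ be the class containing the identity. Define
$$ w_i=\frac{\sum_{\pi\in C_i}g_0(\pi\x)}{n!\,h(\x)},\qquad a=\sum_{i<r}w_i,\qquad b=\sum_{i\le r}w_i . $$
The $w_i$ sum to one. All permutation images of $\x$ give the same numbers $l_i$ and $w_i$.

\section{Generalized Permutation Test Functions}

\begin{definition}
A measurable function $\psi:\Omega\to[0,1]$ is a generalized permutation test at level $\alpha$ if
\begin{equation}\label{eq:gpt}
\frac{1}{n!}\sum_{\pi\in\Sn}g_0(\pi\x)\psi(\pi\x)=\alpha\,h(\x)\quad\text{a.e.}
\end{equation}
\end{definition}

For $0\le p\le q\le1$, let
$$
\chi(p,q)=\begin{cases}
1&\text{if } q<\alpha,\\
(\alpha-p)/(q-p)&\text{if } p<\alpha\le q,\\
0&\text{if } \alpha\le p.
\end{cases}
$$
The test of Roach and Valdar is $\varphi(\x)=\chi(a,b)$. Where $h(\x)=0$, set $\varphi(\x)=1$. The next proposition is their Corollary 2.4 and Proposition 2.7, proved here by the Neyman--Pearson argument. It serves only to identify $\varphi$.

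\begin{proposition}
Every generalized permutation test $\psi$ at level $\alpha$ satisfies $\int g_0\psi\,d\mu=\alpha$. The function $\varphi$ is such a test, and $\int g_1\varphi\,d\mu\ge\int g_1\psi\,d\mu$.
\end{proposition}

\begin{proof}
Averaging a function over $\Sn$ preserves its integral, so the first claim follows by integrating (\ref{eq:gpt}).

Suppose $h(\x)>0$, and let $d$ be the least index with $w_1+\dots+w_d\ge\alpha$. Then $w_d>0$, so $l_d<\infty$. For $\pi\in C_i$, the value $\varphi(\pi\x)$ is $1$ if $i<d$, is $(\alpha-\sum_{j<d}w_j)/w_d$ if $i=d$, and is $0$ if $i>d$. Hence $\varphi$ satisfies (\ref{eq:gpt}), and $(\varphi-\psi)(g_1-l_dg_0)\ge0$ at every $\pi\x$. On summing over $\pi$, the terms in $g_0$ cancel by (\ref{eq:gpt}), leaving
$$\sum_{\pi\in\Sn} g_1(\pi\x)\bigl(\varphi(\pi\x)-\psi(\pi\x)\bigr)\ge0\quad\text{a.e.}$$
Where $h(\x)=0$, both this inequality and (\ref{eq:gpt}) are trivial. Integration finishes the proof.
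\end{proof}

\section{Approximate Generalized Permutation Tests}

\subsection{Definition of the Approximate Test}

Keep $\x$ fixed with $h(\x)>0$. Let $S=(\pi_1,\dots,\pi_s)$ consist of independent draws from a distribution on $\Sn$. For a function $f$ on $\Sn$, write $\Ex f$ for its mean under that distribution and $\Ex_S f=s^{-1}\sum_j f(\pi_j)$ for its sample mean. Let $I$ and $J$ be the indicator functions of $\{\pi:l(\pi\x)>l(\x)\}$ and $\{\pi:l(\pi\x)\ge l(\x)\}$.

Each sampled permutation receives a weight $v(\pi)\ge0$, where $\Ex v>0$. The test based on $S$, and the approximate test obtained by averaging it over $S$, are
$$
\hat\varphi_S(\x)=\chi\left(\frac{\Ex_S[vI]}{\Ex_S v},\frac{\Ex_S[vJ]}{\Ex_S v}\right),
\qquad \hat\varphi(\x)=\Ex\hat\varphi_S(\x),
$$
with $\hat\varphi_S(\x)=0$ if $\Ex_S v=0$. Rescaling $v$ changes neither test, so it is assumed that $\Ex v=1$. Call the weighting \emph{proper} if
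\begin{equation}\label{eq:proper}
\Ex[v\,1_{C_i}]=w_i\qquad\text{for } i=1,\dots,D.
\end{equation}
Under uniform sampling there are two weightings of interest.
\begin{itemize}
\item[a)] \emph{Individual weights:} $v(\pi)=g_0(\pi\x)/h(\x)$. These are always proper.
\item[b)] \emph{Class weights:} $v(\pi)$ is proportional to $\sum_{\sigma\in C_i}g_0(\sigma\x)$ for $\pi\in C_i$. These are the weights in equation (9) of \citet{RoachValdar}, and $\hat\varphi$ is then the test in their Theorem 4.4. Their proof begins by taking all classes to have the same probability $1/D$. In that case $v=Dw_i$ on $C_i$, which is proper.
\end{itemize}
In the absence of ties, a) and b) coincide.

\subsection{Convergence}

\begin{lemma}\label{lem:main}
For any weighting, proper or not, let $p=\Ex[vI]$, $q=\Ex[vJ]$, $A=(\alpha-p)_+$ and $B=(q-\alpha)_+$. Then
$$ (A+B)^2\,\Ex\left[\bigl(\hat\varphi_S(\x)-\chi(p,q)\bigr)^2\right]\le\frac{2\Ex[v^2]}{s}. $$
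\end{lemma}

\begin{proof}
Whatever its arguments, $\chi$ satisfies
\begin{equation}\label{eq:balance}
\bigl(1-\chi(p,q)\bigr)(\alpha-p)_+=\chi(p,q)\,(q-\alpha)_+ ,
\end{equation}
both sides being $(\alpha-p)(q-\alpha)/(q-p)$ in the middle case and zero otherwise. Thus $(A+B)\chi(p,q)=A$.

Put $t=\hat\varphi_S(\x)$, $Y=v(\alpha-I)$ and $Z=v(J-\alpha)$, so that $A=(\Ex Y)_+$ and $B=(\Ex Z)_+$. Let $\hat A=(\Ex_SY)_+$ and $\hat B=(\Ex_SZ)_+$. Equation (\ref{eq:balance}) for the sample, multiplied by $\Ex_S v$, reads $(1-t)\hat A=t\hat B$; if $\Ex_S v=0$, both sides are zero. Therefore
$$
(A+B)\bigl(t-\chi(p,q)\bigr)=tB-(1-t)A=(1-t)(\hat A-A)+t(B-\hat B).
$$
The right side is a convex combination, and $|y_+-z_+|\le|y-z|$. Its square is therefore at most
$$(\Ex_SY-\Ex Y)^2+(\Ex_SZ-\Ex Z)^2 .$$
This has expectation $(\Var Y+\Var Z)/s$, which is at most $2\Ex[v^2]/s$ because $|Y|,|Z|\le v$.
\end{proof}

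\begin{theorem}\label{thm:main}
Let $h(\x)>0$ and let the weighting be proper. In particular, permutations may be sampled uniformly with individual weights, or with class weights when the classes have equal size. Then
$$\lim_{s\to\infty}\hat\varphi(\x)=\varphi(\x).$$
More precisely, let $\kappa=(\alpha-a)_++(b-\alpha)_+$, so that $\kappa\ge w_r$. If $\kappa>0$, then
$$ |\hat\varphi(\x)-\varphi(\x)|\le\frac1\kappa\sqrt{\frac{2\Ex[v^2]}{s}}, $$
and if $\kappa=0$, then $\hat\varphi(\x)=\varphi(\x)$ for every $s$.
\end{theorem}

\begin{proof}
By (\ref{eq:proper}), $(p,q)=(a,b)$. For $\kappa>0$ the bound follows from Lemma \ref{lem:main}, since a squared mean is at most the mean square.

If $\kappa=0$, then $a=b=\alpha$, so $w_r=0$ and $g_0(\x)=0$. As $a>0$, the value $l(\x)$ is not $\infty$; hence it is $0$, so $r=D$ and $a=\alpha=1$. Then $\Ex[v(1-I)]=0$, so $\Ex_S[vI]=\Ex_Sv$ with probability one, and both tests are zero.
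\end{proof}

The order $s^{-1/2}$ cannot be improved in general. Take $n=2$, $\alpha=1/2$, an exchangeable $g_0$, uniform sampling, and a point with $D=2$ and $r=1$. If $K$ counts the draws of the identity, then $\varphi(\x)=1$ and $1-\hat\varphi_S(\x)\ge(K/s-1/2)_+$. Since $K$ is binomial with parameters $s$ and $1/2$, the last quantity has expectation of order $s^{-1/2}$.

\subsection{Classes of Unequal Size}

Uniform sampling gives $C_i$ the probability $|C_i|/n!$. The first step of the original proof therefore assumes that the classes have equal size, although the statement omits this. For class weights in general,
$$\Ex[v\,1_{C_i}]=w_i^*=\frac{|C_i|\,w_i}{\sum_j|C_j|\,w_j}.$$
Since $w_i^*$ and $w_i$ vanish together, the proof of Theorem \ref{thm:main} applies unchanged to the $w_i^*$. It gives the limit for arbitrary class sizes:
$$ \lim_{s\to\infty}\hat\varphi(\x)=\chi\Bigl(\sum_{i<r}w_i^*,\ \sum_{i\le r}w_i^*\Bigr). $$

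This limit can differ from $\varphi$ on a set of positive measure. Let $\Omega=[0,1]^3$ and $g_0=1$, and let $g_1$ equal $12/7$ on $T=\{x_1<x_2<x_3\}$ and $6/7$ elsewhere. For $\x\in T$ the classes have sizes $1$ and $5$, with $r=1$, $w_1=1/6$ and $w_1^*=1/26$. At $\alpha=1/20$ one finds $\varphi(\x)=3/10$, whereas $\hat\varphi(\x)\to1$.

The condition on class weights in Theorem \ref{thm:main} thus cannot simply be deleted. Individual weights need no such condition, and they can be computed, up to an irrelevant constant, from the sampled permutations alone.

\section{Estimation of Significance}

The significance of $\x$ in the sense of Roach and Valdar is the number $a$. Its estimator is $\hat a=\Ex_S[vI]/\Ex_Sv$, with $0/0=0$. Their direct approach samples uniformly with individual weights. Their indirect approach selects $C_i$ with probability $w_i$ and takes $v=1$. Both weightings are proper, so tail bounds of the kind in their Theorems 5.2 and 5.3 can be stated together. The argument is theirs, in the present notation, and is not used above.

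It rests on two standard inequalities \citep[Chapter 2]{BLM}. The probability that the mean of $s$ independent copies of $U$ is at least $\Ex U+\varepsilon$ is at most $\exp(-2s\varepsilon^2/M^2)$ if $U$ lies in an interval of length $M$ (Hoeffding). It is at most $\exp\bigl(-s\varepsilon^2/(2\Var U+2c\varepsilon/3)\bigr)$ if $|U-\Ex U|\le c$ (Bernstein).

\begin{proposition}
For a proper weighting and $\varepsilon>0$, let $M=\max v$ and $U_\pm=v\,(\pm(I-a)-\varepsilon)$, and let $c_\pm>0$ be upper bounds for $|U_\pm+\varepsilon|$. Then
\begin{align*}
\Prob\bigl[|\hat a-a|>\varepsilon\bigr]&\le2\exp\left(-\frac{2s\varepsilon^2}{M^2}\right)\quad\text{and}\\
\Prob\bigl[|\hat a-a|>\varepsilon\bigr]&\le\sum_{\pm}\exp\left(-\frac{s\varepsilon^2}{2\Var U_\pm+2c_\pm\varepsilon/3}\right).
\end{align*}
\end{proposition}

\begin{proof}
The event $\pm(\hat a-a)>\varepsilon$ implies $\Ex_SU_\pm\ge0$, while $\Ex U_\pm=-\varepsilon$. The event is empty unless $a\pm\varepsilon\in[0,1]$, and in that case $U_\pm$ lies in an interval of length $M$. Apply the two inequalities to each sign and add.
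\end{proof}

In the indirect approach $\hat a=\Ex_SI$ is unbiased, $M=1$, $\Var U_\pm=a(1-a)$, and one may take $c_\pm=\max\{a,1-a\}$.

\end{document}
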